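\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\SetKwInput{KwInput}{Input}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\HHH}{\boldsymbol{\mathcal{H}}}
\newcommand{\Se}{\mathcal{S}_e}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\veps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Inertia accelerates strongly convergent projective splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strongly convergent projective splitting algorithm of Alves, Navarro Caballero and Marcavillaca contains an unusual inertial term, which moves the evaluation point away from the initial guess. Its known iteration-complexity for a residual $\rho$ is $O(\rho^{-2})$, with a constant that is smallest when inertia is switched off. We prove that this term accelerates the algorithm to a nearly optimal rate. Without inertia, order $\rho^{-2}$ iterations are necessary, already for an inclusion in the plane. When the inertial parameter is selected by a line search, $O(\rho^{-1}\log\rho^{-1})$ iterations suffice for a suitable value of one scalar. Bisection finds that value without any knowledge of the problem, at a total cost of $O(\rho^{-1}\log^3\rho^{-1})$ resolvent evaluations. A single untuned run achieves ergodic complexity $O(\rho^{-1})$ or pointwise complexity $O(\rho^{-3/2})$, and the gain is exponential when the Kuhn--Tucker operator is strongly monotone. The results include the Haugazeau-type proximal point method of Solodov and Svaiter.
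\end{abstract}

\section{Introduction}\label{sec:int}

Projective splitting (PS) goes back to Eckstein and Svaiter \cite{ES08,ES09}. Its later developments cover (i) inclusions with linear compositions \cite{ACS14}; (ii) strongly convergent versions \cite{ACS15,CE18}; (iii) forward steps \cite{JE22}; (iv) complexity estimates \cite{EJ19,Mac18}; and (v) inertial versions \cite{AGM24,ANM25}.

A PS iteration solves one proximal subproblem per operator and builds from the answers a half-space $H_k$ that contains all primal-dual solutions. The strongly convergent versions then project the initial guess $p^0$ onto $H_k\cap W_k$, where the half-space $W_k$ summarizes the past. This device is due to Haugazeau \cite{Hau68}. It entered proximal algorithms through \cite{SS00,BC01} and is surveyed in \cite{Com24}. The iterates converge in norm to the solution nearest to $p^0$.

Inertial terms have been added to such methods in order to speed them up \cite{TZQ20,ANGM24,ANM25}. Alves, Navarro Caballero and Marcavillaca \cite{ANM25}, following \cite{ANGM24}, solve the subproblems at the point
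\begin{equation}\label{eq:inertia}
q^k=\widehat p^{\,k}+\beta_k(\widehat p^{\,k}-p^0),\qquad \widehat p^{\,k}=p^k+\alpha_k(p^k-p^{k-1}),\qquad \alpha_k,\beta_k\ge0 .
\end{equation}
They prove strong convergence, and show that a residual $\rho$ is reached in $O(d^2/\rho^2)$ iterations, where $d$ is the distance from $p^0$ to the solution set. Their paper ends with the expectation that the inertial method will do better than the non-inertial one in practice. Their bound does not show this, since it increases with $\alpha_k$ and $\beta_k$.

We prove that the expected advantage exists even in the worst case. It comes from the parameter $\beta_k$, which we call \emph{radial inertia}. We set $\alpha_k=0$, keep the stepsizes, the half-spaces and the projection as they are, and only specify how to choose $\beta_k$. The results are as follows.
\begin{enumerate}[label=(\roman*)]
\item Without inertia the order $d^2/\rho^2$ is sharp, even if the residuals may be averaged with arbitrary weights (Theorem \ref{th:lower}).
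\item With radial inertia, $O((d/\rho)\log(d/\rho))$ iterations give a pointwise residual $\rho$, for a suitable value of one scalar parameter (Theorem \ref{th:point}). A search over restarted runs finds this value. Including the search, the subproblems are solved $O((d/\rho)\log^3(d/\rho))$ times (Theorem \ref{th:search}).
\item With no search and no restart, one rule gives an ergodic residual $\rho$ in $O(d/\rho)$ iterations (Theorem \ref{th:erg}). Another gives a pointwise residual $\rho$ in $O((d/\rho)^{3/2})$ iterations, and in $O(\log(d/\rho))$ iterations on problems that satisfy a linear error bound at a unique solution (Theorem \ref{th:single}). On such a problem the non-inertial method may need order $d/\rho$ iterations.
\end{enumerate}
Item (ii) is the main result. It is optimal up to the logarithms, because every deterministic method based on a fixed resolvent needs order $d/\rho$ evaluations in high dimension \cite{PR22}. The general pointwise bounds cover exact resolvents and forward-backward steps. The ergodic and logarithmic bounds also cover forward-backward-forward steps.

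Other algorithms are known to attain the order $d/\rho$. Weakly convergent PS does so in the ergodic sense \cite{Mac18}. Halpern-type methods, which pull the iterate \emph{toward} $p^0$, do so pointwise \cite{Lie21,Kim21}; see \cite{YLH26} for a recent inexact version. For the Haugazeau iteration on general monotone inclusions we know of no earlier bound better than $d^2/\rho^2$, with or without inertia. The closest analysis is Pang's \cite{Pan15}, which gives sublinear upper and lower bounds for the objective value of Haugazeau's method on linearly regular intersections of convex sets. For convex minimization, Lan \cite{Lan15} accelerates level methods that use a similar projection, with the help of function values.

Two ideas below are borrowed. Comparing the iterates with a Tikhonov-regularized solution is a known way to improve pointwise bounds \cite{AMS16}, although here the regularized problem appears only in the proof. A line search that makes the residual nearly orthogonal to the extrapolation is used in accelerated gradient methods; see \cite{NGGD21} and the work of Nemirovski cited there.

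Section \ref{sec:gn} fixes the notation. Section \ref{sec:main} presents the algorithm and its analysis, and Section \ref{sec:var} its variants. Section \ref{sec:lower} contains the lower bound and Section \ref{sec:conc} the conclusions. Appendix \ref{app:well} shows that the line search and the projection are well defined.

\section{General notation and some basic results}\label{sec:gn}

\subsection{General notation}

All spaces are real Hilbert spaces, and products carry the usual inner product. We write $P_C$ for the projection onto a nonempty closed convex set $C$, $t_+=\max\{t,0\}$ and $\ln^+t=(\ln t)_+$. For a maximal monotone operator $T$ and $\veps\ge0$, the relation $y\in T^{[\veps]}(x)$ means that $\inner{x-x'}{y-y'}\ge-\veps$ whenever $y'\in T(x')$.

Given spaces $\HH_0,\dots,\HH_{n-1}$, put $\HH_n=\HH_0$ and $\HHH=\HH_0\times\dots\times\HH_{n-1}$. Given bounded linear maps $G_i\colon\HH_0\to\HH_i$ and a point $(z,w_1,\dots,w_{n-1})\in\HHH$, we set $w_n=-\sum_{i<n}G_i^*w_i$.

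\subsection{Basic results}

We use the transportation formula and the standard properties of the Tikhonov path.

\begin{lemma}[\cite{BSS99}]\label{lem:transp}
Let $T$ be maximal monotone and $y^j\in T^{[\veps^j]}(x^j)$ for finitely many $j$. Let $\theta_j\ge0$ have sum one, and put
\[
\bar x=\sum_j\theta_jx^j,\qquad \bar y=\sum_j\theta_jy^j,\qquad
\bar\veps=\sum_j\theta_j\big(\veps^j+\inner{x^j}{y^j}\big)-\inner{\bar x}{\bar y}.
\]
Then $\bar\veps\ge0$ and $\bar y\in T^{[\bar\veps]}(\bar x)$.
\end{lemma}

\begin{lemma}[{\cite[Chapter 23]{BC11}}]\label{lem:path}
Let $M$ be a maximal monotone operator that has a zero, and let $p^*$ be its zero of least norm. Then $\pi_t=(I+tM)^{-1}(0)$ is continuous in $t>0$, satisfies $\norm{\pi_t}\le\norm{p^*}$, and converges strongly to $p^*$ as $t\to\infty$.
\end{lemma}

\section{A strongly convergent projective splitting algorithm with radial inertia}\label{sec:main}

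For $n\ge2$, we study the inclusion
\begin{equation}\label{eq:prob}
0\in\sum_{i=1}^nG_i^*T_i(G_iz)
\end{equation}
under the following standing assumption.
\begin{itemize}
\item[A1.] Each $T_i\colon\HH_i\rightrightarrows\HH_i$ is maximal monotone, each $G_i$ is bounded and linear, $G_n=I$, and \eqref{eq:prob} has a solution.
\end{itemize}

\noindent{\bf The extended-solution set.} The Kuhn--Tucker operator
\[
M(z,w_1,\dots,w_{n-1})=\big(T_n(z)-w_n\big)\times\prod_{i<n}\big(T_i^{-1}(w_i)-G_iz\big)
\]
is maximal monotone, being the sum of a maximal monotone operator and a bounded skew linear map. Its zero set $\Se$ is nonempty, closed and convex, and the first components of its points are the solutions of \eqref{eq:prob}. For an initial guess $p^0$ we put
\[
p^*=P_{\Se}(p^0),\qquad d=\norm{p^*-p^0}.
\]
The metric of \cite{ANM25} carries a weight $\gamma>0$ on the first component. Replacing $T_i$, $w_i$ and the stepsizes $\lambda_i$ by $T_i/\sqrt\gamma$, $w_i/\sqrt\gamma$ and $\sqrt\gamma\lambda_i$ removes it, so we take $\gamma=1$.

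\medskip
\noindent{\bf The subproblems and the separators.} Fix $\lambda_1,\dots,\lambda_n>0$ and $\sigma\in[0,1)$. An \emph{evaluation} at $q=(z,w_1,\dots,w_{n-1})$ returns, for $i=1,\dots,n$, triples $(x_i,y_i,\veps_i)$ that satisfy the relative-error criterion of \cite{ANM25}:
\begin{equation}\label{eq:crit}
\begin{gathered}
y_i\in T_i^{[\veps_i]}(x_i),\qquad e_i:=x_i+\lambda_iy_i-G_iz-\lambda_iw_i,\\
\norm{e_i}^2+2\lambda_i\veps_i\le\sigma^2\big(\norm{G_iz-x_i}^2+\lambda_i^2\norm{w_i-y_i}^2\big).
\end{gathered}
\end{equation}
With the triples we associate
\begin{equation}\label{eq:uv}
u=(x_n,y_1,\dots,y_{n-1}),\qquad
v=\Big(\sum_{i=1}^nG_i^*y_i,\ (x_i-G_ix_n)_{i<n}\Big),\qquad
\veps=\sum_{i=1}^n\veps_i,
\end{equation}
and the affine separator, defined for $p=(z',w_1',\dots,w_{n-1}')$ by
\begin{equation}\label{eq:sep}
\varphi_q(p)=\sum_{i=1}^n\big(\inner{G_iz'-x_i}{y_i-w_i'}-\veps_i\big)=\inner{v}{p-u}-\veps .
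\end{equation}
The second equality uses $\sum_iG_i^*w_i'=0$ and $\inner vu=\sum_i\inner{x_i}{y_i}$. The vector $v=v(q)$ is the \emph{residual}. We assume A2 throughout, and A3 only where we say so.
\begin{itemize}
\item[A2.] The triples are functions of $q$, and $q\mapsto v(q)$ is Lipschitz continuous.
\item[A3.] In \eqref{eq:crit}, $e_i=0$ for all $i$ and all $q$.
\end{itemize}
Exact resolvents satisfy both. Forward steps are treated in Subsection \ref{subsec:fb}.

\begin{lemma}\label{lem:sep}
There is $L\ge1$, depending only on $n$, $\sigma$, the $\lambda_i$, the $\norm{G_i}$ and the Lipschitz constant in A2, such that $v(\cdot)$ is $L$-Lipschitz and every evaluation has the following properties.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $g\in M(p)$, then $\varphi_q(p)\le\inner g{p-u}$. In particular, $\varphi_q\le0$ on $\Se$.
\item $\max\{\norm v^2,\norm{q-u}^2\}\le L\varphi_q(q)$, \ $\norm{q-u}\le L\norm v$ \ and \ $\veps\le L\norm v^2$.
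\item Under A3, $q-u=Qv$ for a linear map $Q$ that does not depend on $q$ and satisfies $\norm Q\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $g=(g_0,\dots,g_{n-1})$ and $p=(z',w')$. Then $w_n'+g_0\in T_n(z')$, and $w_i'\in T_i(G_iz'+g_i)$ for $i<n$. By the definition of the enlargement, the $n$th term of the sum in \eqref{eq:sep} is at most $\inner{g_0}{z'-x_n}$, and for $i<n$ the $i$th term is at most $\inner{g_i}{w_i'-y_i}$.

(b) Expanding $\norm{e_i}^2$ in \eqref{eq:crit}, as in \cite[Lemma 3.2]{ANM25}, gives
\[
\varphi_q(q)\ge\sum_{i=1}^n\frac{1-\sigma^2}{2\lambda_i}\big(\norm{G_iz-x_i}^2+\lambda_i^2\norm{w_i-y_i}^2\big).
\]
Both $v$ and $q-u$ are bounded linear functions of the differences $G_iz-x_i$ and $w_i-y_i$. This proves the first inequality. The other two follow from it and from $\varphi_q(q)+\veps\le\norm v\norm{q-u}$.

(c) If all $e_i$ vanish, then $v=K(q-u)$, where
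\[
K(\zeta,\omega_1,\dots,\omega_{n-1})=\Big(\lambda_n^{-1}\zeta-\sum_{i<n}G_i^*\omega_i,\ (G_i\zeta+\lambda_i\omega_i)_{i<n}\Big).
\]
This is the kernel in the warped-resolvent description of PS \cite{BC20}. It is the sum of a positive diagonal map and a skew map, so it is invertible with $\norm{K^{-1}}\le\max\{\lambda_n,\lambda_1^{-1},\dots,\lambda_{n-1}^{-1}\}$. Take $Q=K^{-1}$.
\end{proof}

\begin{algorithm}[ht]
\caption{Strongly convergent PS with a line search on the radial inertia.}\label{alg:main}
\KwInput{$p^0\in\HHH$ and a tolerance $\rho>0$.}
\For{$k=0,1,\dots$}{
Choose a cap $b_k\ge0$. Call $\beta\in[0,b_k]$ \emph{acceptable} if the evaluation at $q=p^k+\beta(p^k-p^0)$ satisfies either $\norm{v(q)}\le\rho$ or
\begin{equation}\label{eq:test}
2\varphi_q(p^k)\ge\max\big\{\varphi_q(q),\ b_k\inner{v(q)}{p^0-p^k}\big\}.
\end{equation}
Try $\beta=0$, then $\beta=b_k$, and then bisect $[0,b_k]$, keeping a subinterval at whose endpoints $\inner{v(q)}{p^0-p^k}$ has opposite signs. Let $\beta_k$ be the first acceptable value and $q^k$ the corresponding point. Write $\varphi_k,u^k,v^k,\veps^k$ for the data of that evaluation. Set
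\[
H_k=\{p\mid\varphi_k(p)\le0\},\qquad W_k=\{p\mid\inner{p^0-p^k}{p-p^k}\le0\},
\]
\[
p^{k+1}=P_{H_k\cap W_k}(p^0).
\]
}
\end{algorithm}

\noindent Some comments on Algorithm \ref{alg:main} are in order.
\begin{enumerate}[label=(\roman*)]
\item Its iterates are those of \cite[Algorithm 1]{ANM25} with $\alpha_k=0$ and constant stepsizes. With $b_k=0$ it is the non-inertial method. It does not use $L$ or $d$.
\item Iteration $k$ is called \emph{successful} if $\norm{v^k}\le\rho$. Then $\veps^k\le L\rho^2$, so the triples form an approximate solution in the sense of \cite{ANM25}. Every unsuccessful iteration satisfies \eqref{eq:test}.
\item The line search costs a logarithmic number of evaluations; see Proposition \ref{pr:well}.
\item Once the desired accuracy is reached, one may continue with $b_k=0$. Then $\sum_k\beta_k^2<\infty$, as \cite{ANM25} requires. We impose no bound on this sum that is uniform in $\rho$.
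\end{enumerate}

\noindent{\bf Additional notation.} The algorithm and Lemma \ref{lem:sep} are invariant under translations of $\HHH$, so in the analysis we place the origin at $p^0$. We write
\[
r_k=\norm{p^k-p^0},\qquad D_k=r_{k+1}^2-r_k^2,\qquad \psi_k(p)=\inner{p^k}{p^k-p}.
\]
Thus $W_k=\{\psi_k\le0\}$, $\psi_0=0$ and $q^k=(1+\beta_k)p^k$. Proposition \ref{pr:well} gives
\begin{equation}\label{eq:basic}
\Se\subseteq H_k\cap W_k,\qquad r_k\le d,\qquad \norm{p^{k+1}-p^k}^2\le D_k .
\end{equation}

\subsection{Convergence analysis of Algorithm \ref{alg:main}}

The usual argument for strong convergence needs only that the inertia vanishes.

\begin{proposition}\label{pr:strong}
If $b_k\to0$, then $(p^k)$, $(q^k)$ and $(u^k)$ converge strongly to $p^*$.
\end{proposition}

\begin{proof}
By \eqref{eq:basic}, $p^{k+1}-p^k\to0$ and $q^k-p^k\to0$. Since $\varphi_k(p^{k+1})\le0$, we have $\norm{v^k}^2\le L\varphi_k(q^k)\le L\norm{v^k}\norm{q^k-p^{k+1}}$. Hence $v^k\to0$, and then $u^k-p^k\to0$ and $\veps^k\to0$. Lemma \ref{lem:sep}(a) says that $\inner{v^k-g}{u^k-p}\ge-\veps^k$ whenever $g\in M(p)$. By maximality, every weak cluster point of $(p^k)$ lies in $\Se$. Its norm is at most $d$, so it equals $p^*$. Weak convergence and $\norm{p^k}\le\norm{p^*}$ give strong convergence.
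\end{proof}

The next lemma explains the test \eqref{eq:test}. The function $\psi_k$ is a weighted sum of past separators, and each projection multiplies the old weights by a factor $a_k$. The test ensures that any loss of weight is paid for by an increase of $r_k$, which can never exceed $d$.

\begin{lemma}\label{lem:step}
There are numbers $a_k,s_k\ge0$, with $a_0=1$, such that
\begin{equation}\label{eq:rec}
p^{k+1}=a_kp^k-s_kv^k,\qquad \psi_{k+1}=a_k\psi_k+s_k\varphi_k .
\end{equation}
Put $\mu_k=r_k(1-a_k)_+$. If iteration $k$ is unsuccessful, then:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $s_k\ge\dfrac1{2L}$ \ and \ $D_k\ge s_k\varphi_k(p^k)\ge\dfrac{s_k\norm{v^k}^2}{2L}\ge\dfrac{\norm{v^k}^2}{4L^2}$;
\item $r_k(a_k-1)\le s_k\norm{v^k}$ \ and \ $b_kr_k\mu_k\le2D_k$;
\item $b_k\mu_k\le6(r_{k+1}-r_k)$, provided that $b_k\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $p^{k+1}$ minimizes $\frac12\norm{\cdot}^2$ under two affine inequalities. Hence there are multipliers $a_k,s_k\ge0$ with $p^{k+1}=a_kp^k-s_kv^k$ and $a_k\psi_k(p^{k+1})=s_k\varphi_k(p^{k+1})=0$. The value of $a_0$ is free because $\psi_0=0$. For every $p$,
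\[
\inner{p^{k+1}}{p^{k+1}-p}=a_k\big(\psi_k(p)-\psi_k(p^{k+1})\big)+s_k\big(\varphi_k(p)-\varphi_k(p^{k+1})\big),
\]
which proves \eqref{eq:rec}.

(a) Evaluating \eqref{eq:rec} at $p^k$ gives
\[
s_k\varphi_k(p^k)=\norm{p^{k+1}-p^k}^2-\psi_k(p^{k+1})=D_k+\psi_k(p^{k+1}).
\]
Thus $\norm{p^{k+1}-p^k}^2\le s_k\varphi_k(p^k)\le D_k$. By \eqref{eq:test} and $\varphi_k(p^{k+1})\le0$,
\[
0<\frac{\norm{v^k}^2}{2L}\le\varphi_k(p^k)\le\norm{v^k}\norm{p^{k+1}-p^k}.
\]
It follows that $s_k\ge\varphi_k(p^k)/\norm{v^k}^2\ge1/(2L)$, and (a) is proved.

(b) We have $\psi_k(p^{k+1})=(1-a_k)r_k^2+s_k\inner{v^k}{p^k}\le0$, with equality when $a_k>0$. The equality gives the first claim. The inequality and \eqref{eq:test} give $b_k(1-a_k)r_k^2\le2s_k\varphi_k(p^k)\le2D_k$.

(c) If $r_{k+1}\ge2r_k$, then $\mu_k\le r_k\le r_{k+1}-r_k$. Otherwise $r_k>0$ and $D_k\le3r_k(r_{k+1}-r_k)$, and we apply (b).
\end{proof}

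\subsection{Ergodic iteration-complexity of Algorithm \ref{alg:main}}

By \eqref{eq:rec}, $\psi_k=\sum_{j<k}\theta_{k,j}\varphi_j$ with $\theta_{k,j}=s_ja_{j+1}\cdots a_{k-1}$. The total weight $C_k=\sum_{j<k}\theta_{k,j}$ satisfies $C_0=0$ and $C_{k+1}=a_kC_k+s_k$. When $C_k>0$, Lemma \ref{lem:transp} with the weights $\theta_{k,j}/C_k$ produces triples with $\bar y_i^k\in T_i^{[\bar\veps_i^k]}(\bar x_i^k)$. They can be updated recursively. Define $\bar u^k,\bar v^k,\bar\veps^k$ from them by \eqref{eq:uv}.

\begin{theorem}[Ergodic iteration-complexity]\label{th:erg}
Let $1\ge b_0\ge b_1\ge\dots>0$ and suppose that $Nb_N\ge14Ld/\rho$. Then either one of the first $N$ iterations is successful, or there is $k\in\{1,\dots,N\}$ with
\[
\norm{\bar v^k}\le\rho,\qquad \bar\veps^k\le4Ld\rho .
\]
\end{theorem}

\begin{proof}
Suppose that the first $N$ iterations are unsuccessful. Then $C_k>0$ for $1\le k\le N$. The separator of the averaged triples is the average $\psi_k/C_k$ of the separators. Therefore
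\[
\bar v^k=-p^k/C_k,\qquad \bar\veps^k=-\psi_k(\bar u^k)/C_k\le\norm{\bar v^k}\norm{\bar u^k}.
\]
For $j<N$ we have $\norm{q^j}\le2d$ and $\norm{q^j-u^j}^2\le2L\varphi_j(p^j)\le4L^2D_j\le4L^2d^2$. So $\norm{\bar u^k}\le4Ld$, and it is enough to find $k$ with $\norm{\bar v^k}\le\rho$.

If there is none, then $C_k<r_k/\rho$ for $1\le k\le N$. Consequently $C_{k+1}\ge C_k+s_k-\mu_k/\rho$ for $k<N$. Summing and using Lemma \ref{lem:step}(a),(c), we get
\[
\frac N{2L}\le C_N+\frac1\rho\sum_{k<N}\mu_k<\frac d\rho+\frac{6d}{\rho b_N}\le\frac{7d}{\rho b_N},
\]
contrary to the hypothesis.
\end{proof}

With $b_k=1$ this takes $O(d/\rho)$ iterations. The caps $b_k=1/\ln(k+3)$ lose a logarithm and give strong convergence without ever switching the inertia off.

\subsection{Pointwise iteration-complexity of Algorithm \ref{alg:main}}\label{subsec:point}

In this subsection we assume A3 and that iteration $0$ is unsuccessful. We put
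\[
\nu=\frac\rho{16L^2}.
\]
The proof centers on a critical radius $R\le d$. Inertia carries $r_k$ quickly to $R$. After that, non-inertial steps cannot move $r_k$ much further unless a residual is small. Both facts come from points that satisfy all cuts generated inside a ball, with some slack.

\begin{lemma}\label{lem:comp}
There is $R\in(0,d]$, depending only on $M$, $p^0$ and $\nu$, with the following property. For every $B\in[R,d]$ there are $c_B\in\HHH$ and $\nu_B\in[0,\nu]$ such that
\begin{equation}\label{eq:comp}
\norm{c_B}\le B+L\nu,\qquad \varphi_q(c_B)\le\nu_B(\norm q-B)\quad\text{for all }q\in\HHH .
\end{equation}
Moreover, $\nu_R=\nu$.
\end{lemma}

\begin{proof}
Let $\pi_t$ be as in Lemma \ref{lem:path}, so that $g_t:=-\pi_t/t\in M(\pi_t)$. The function $\norm{g_t}$ is continuous and tends to zero as $t\to\infty$. Suppose that it is always below $\nu$. Then $\pi_t\to0$ as $t\downarrow0$, and Lemma \ref{lem:sep}(a),(b) give in the limit
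\[
\norm{v^0}^2\le L\varphi_0(0)\le L\nu\norm{u^0}\le L^2\nu\norm{v^0}.
\]
This contradicts $\norm{v^0}>\rho$. Hence there is a largest $t_0$ with $\norm{g_{t_0}}=\nu$. Put $R=\norm{\pi_{t_0}}=\nu t_0$.

If $B=d>R$, take $c_B=p^*$ and $\nu_B=0$. Otherwise choose $t\ge t_0$ with $\norm{\pi_t}=B$, taking $t=t_0$ when $B=R$, and put
\[
\nu_B=\norm{g_t}=B/t\le\nu,\qquad c_B=\pi_t-Q^*g_t .
\]
The bound on $\norm{c_B}$ is clear. By Lemma \ref{lem:sep}(a),(c),
\[
\varphi_q(c_B)=\varphi_q(\pi_t)-\inner{g_t}{Qv}\le\inner{g_t}{\pi_t-u-Qv}=\inner{g_t}{\pi_t-q}\le\nu_B(\norm q-B).\qedhere
\]
\end{proof}

\begin{lemma}[Time spent inside the critical radius]\label{lem:inside}
Let $0\le i<j$ and $r_j\le R-\rho$. Suppose that every iteration $k<j$ is unsuccessful and satisfies $\norm{q^k}\le(r_k+R)/2$. Then
\[
(j-i)\rho\le128L^3\Big(d+\sum_{k=i}^{j-1}\mu_k\Big).
\]
\end{lemma}

\begin{proof}
Put $U_k=-\psi_k(c_R)$ and $h_k=R+\rho-r_k$. For $k<j$ we have $R-\norm{q^k}\ge(R-r_k)/2\ge h_k/4$, so \eqref{eq:comp} gives $\varphi_k(c_R)\le-\nu h_k/4$. By \eqref{eq:rec} and induction, $U_k\ge0$ for $k\le j$. Also $U_k\le r_k(\norm{c_R}-r_k)\le r_kh_k$. Hence, for $k<j$,
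\[
U_{k+1}\ge a_kU_k+\frac{s_k\nu h_k}4\ge U_k-\mu_kh_k+\frac{\nu h_k}{8L}.
\]
Since $0<h_{k+1}\le h_k$ and $U_{k+1}\ge0$, this yields
\[
\frac{U_{k+1}}{h_{k+1}}\ge\frac{U_k}{h_k}-\mu_k+\frac\nu{8L}.
\]
Sum over $i\le k<j$, and use $U_i\ge0$, $U_j/h_j\le d$ and $\nu/(8L)=\rho/(128L^3)$.
\end{proof}

\begin{lemma}[A barrier for the iterates]\label{lem:barrier}
Let $B\ge R$. Suppose that every iteration $k<N$ is unsuccessful and satisfies $\norm{q^k}\le B$ or $\beta_k=0$. Then $r_N\le B+\rho$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic} we may assume that $B<d$. Since $q^0=0$, we have $c_B\in H_0$, so $r_1\le B+L\nu$. On the other hand, $r_1\ge\rho/(2L)=8L\nu$ by Lemma \ref{lem:step}(a). Thus $B\ge L\nu$, and $\norm{c_B}^2\le B^2+3L\nu B$.

Put $V_k=\psi_k(c_B)$ and $E_k=(r_k^2-B^2)_+$. We show by induction that
\begin{equation}\label{eq:ind}
V_k\le E_k/4\qquad(0\le k\le N).
\end{equation}
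Note first that $0\le\norm{p^k-c_B}^2=\norm{c_B}^2-r_k^2+2V_k$. So \eqref{eq:ind} at the index $k$ implies
\begin{equation}\label{eq:cons}
E_k\le6L\nu B,\qquad r_k\le B+3L\nu .
\end{equation}
For $k=N$ this proves the lemma, because $3L\nu\le\rho$.

We have $V_0=0$. Assume \eqref{eq:ind} at some $k<N$. If $r_k\le B$, then $V_k\le0$ and $\norm{q^k}\le B$. Hence $\varphi_k(c_B)\le0$, and $V_{k+1}\le0$ by \eqref{eq:rec}.

If $r_k>B$, then $\beta_k=0$ and $\norm{q^k}=r_k$. By \eqref{eq:rec}, \eqref{eq:comp}, \eqref{eq:cons} and Lemma \ref{lem:step}(b),
\[
V_{k+1}\le\Big(1+\frac{s_k\norm{v^k}}{r_k}\Big)\frac{E_k}4+3s_kL\nu^2
\le\frac{E_k}4+s_kL\nu\Big(\frac32\norm{v^k}+3\nu\Big).
\]
Since $\norm{v^k}>16L^2\nu$, the last term is at most $s_k\norm{v^k}^2/(8L)$, which is at most $D_k/4$ by Lemma \ref{lem:step}(a). As $E_{k+1}=E_k+D_k$, the induction is complete.
\end{proof}

For a \emph{target radius} $\tau\ge0$, we let the evaluation point advance at most halfway to the sphere of radius $\tau$ around $p^0$:
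\begin{equation}\label{eq:caps}
b_k=\frac{\tau-r_k}{2r_k}\quad\text{if }0<r_k\le\tau-\rho,\qquad b_k=0\quad\text{otherwise}.
\end{equation}
Define
\begin{equation}\label{eq:Nrho}
N_\rho=2+152L^3\,\frac d\rho\Big(1+8\ln^+\frac d\rho\Big).
\end{equation}

\begin{theorem}[Pointwise iteration-complexity]\label{th:point}
Assume A1--A3 and $\norm{v^0}>\rho$, and let $R$ be as in Lemma \ref{lem:comp}. Run Algorithm \ref{alg:main} with the caps \eqref{eq:caps} for $N\ge N_\rho$ iterations. If $R-\rho\le\tau\le R$, then there is $k<N$ with
\[
\norm{v^k}\le\rho,\qquad\veps^k\le L\rho^2 .
\]
More precisely, for every $\tau\ge0$, if all $N$ iterations are unsuccessful, then:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $r_N>\tau+2\rho$ implies $\tau<R-\rho$;
\item $r_N\le\tau+2\rho$ implies $\tau>R$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from (a), (b) and Lemma \ref{lem:sep}(b).

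(a) Each iteration has $\beta_k=0$ or $\norm{q^k}\le\tau$. Lemma \ref{lem:barrier} gives $r_N\le\max\{\tau,R\}+\rho$. If $r_N>\tau+2\rho$, this forces $R>\tau+\rho$.

(b) Suppose that $r_N\le\tau+2\rho$ and $\tau\le R$. Let $j$ be the largest index in $\{0,\dots,N\}$ with $r_j\le\tau-\rho$, or $j=0$ if there is none. We have $\mu_0=0$, and $r_k>0$ for $k\ge1$. For $1\le k<j$, Lemma \ref{lem:step}(b) gives
\[
\mu_k\le\frac{4D_k}{\tau-r_k}\le8d\,\frac{r_{k+1}-r_k}{\tau-r_k}\le8d\ln\frac{\tau-r_k}{\tau-r_{k+1}} .
\]
Since $\tau\le d$, it follows that $\sum_{k<j}\mu_k\le8d\ln^+(d/\rho)$. If $j\ge1$, Lemma \ref{lem:inside} applies with $i=0$. So in all cases
\[
j\le128L^3\,\frac d\rho\Big(1+8\ln^+\frac d\rho\Big).
\]
If $j<N$, then $r_N-r_{j+1}\le3\rho$, and Lemma \ref{lem:step}(a) gives
\[
(N-j-1)\frac{\rho^2}{4L^2}\le r_N^2-r_{j+1}^2\le6d\rho .
\]
Thus $N\le j+1+24L^2d/\rho<N_\rho$, a contradiction.
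\end{proof}

\section{Variants of the algorithm that need no problem constants}\label{sec:var}

\subsection{A variant with a search for the target radius}

The radius $R$ is unknown. By Theorem \ref{th:point}, however, a sufficiently long run that fails reveals on which side of $R$ its target lies.

\begin{algorithm}[ht]
\caption{Search for the target radius.}\label{alg:search}
\KwInput{$p^0\in\HHH$ and a tolerance $\rho>0$.}
\For{$N=1,2,4,\dots$}{
Set $J=\{0,1,\dots,N-1\}$\;
\While{$J\ne\emptyset$}{
Let $j\in J$ be a median of $J$, and set $\tau=j\rho$\;
Run $N$ iterations of Algorithm \ref{alg:main} from $p^0$ with the caps \eqref{eq:caps}\;
\lIf{some iteration is successful}{\Return this run}
\leIf{$r_N>\tau+2\rho$}{delete from $J$ all elements $\le j$}{delete from $J$ all elements $\ge j$}
}
}
\end{algorithm}

\begin{theorem}[Complexity of Algorithm \ref{alg:search}]\label{th:search}
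Under A1--A3, Algorithm \ref{alg:search} returns a run of Algorithm \ref{alg:main} that has length less than $2N_\rho$ and contains a successful iteration. The number of evaluations, over all runs and all line searches, is at most
\[
4N_\rho\,(2+\log_2N_\rho)\,\big(3+2\log_2(LN_\rho)\big).
\]
For fixed $L$ and $d/\rho\ge2$, this is $O\big((d/\rho)\log^3(d/\rho)\big)$. If the returned run is continued with $b_k=0$, its iterates converge strongly to $P_{\Se}(p^0)$.
\end{theorem}

\begin{proof}
We may assume that $\norm{v^0}>\rho$. Suppose that the algorithm reaches the first power of two $N\ge N_\rho$, so that $N<2N_\rho$. The integer $j^*=\lfloor R/\rho\rfloor\le d/\rho$ belongs to the initial set $J$, and $R-\rho<j^*\rho\le R$. By Theorem \ref{th:point}(a),(b), no failed run deletes $j^*$. Hence $J$ never becomes empty, and some run succeeds.

For each $N$ there are at most $1+\log_2N$ runs, since each failure removes at least half of $J$. The values of $N$ sum to less than $4N_\rho$. In every iteration $b_kr_k\le\tau/2\le N_\rho\rho$, and Proposition \ref{pr:well} bounds the cost of the line search. The last claim is Proposition \ref{pr:strong}.
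\end{proof}

\subsection{A variant with a single run}

For a horizon $N\ge1$, consider the caps
\begin{equation}\label{eq:horizon}
b_k=N^{-1/3}\quad\text{if }N\le k<2N,\qquad b_k=0\quad\text{otherwise}.
\end{equation}
Part (b) below uses the error bound, for some $\kappa\ge1$,
\begin{equation}\label{eq:eb}
\norm{q-p^*}\le\kappa\norm{v(q)}\qquad\text{whenever }\norm{q-p^0}\le2d .
\end{equation}
With exact resolvents we have $v\in M(u)$, so \eqref{eq:eb} holds with $\kappa=L+1/\omega$ if $M$ is $\omega$-strongly monotone.

\begin{theorem}[Pointwise iteration-complexity of a single run]\label{th:single}
Run Algorithm \ref{alg:main} with the caps \eqref{eq:horizon}. Then $p^k\to p^*$. One of the first $3N$ iterations is successful in each of the following cases:
\begin{enumerate}[label=\emph{(\alph*)}]
\item A3 holds and $\rho>896L^3d\,N^{-2/3}$;
\item \eqref{eq:eb} holds, $N\ge(9L\kappa)^3$ and $\rho>4Ld\exp\big(-N/(24L^2\kappa^2)\big)$.
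\end{enumerate}
\end{theorem}

\begin{proof}
Convergence follows from Proposition \ref{pr:strong}. Put $b=N^{-1/3}$ and suppose that the first $3N$ iterations are unsuccessful. Note that $\norm{q^k}\le r_k+bd$ for all $k$.

(a) If $r_{2N}\le R-2bd-\rho$, then Lemma \ref{lem:inside} applies with $i=N$ and $j=2N$. Together with Lemma \ref{lem:step}(c) it gives $N\rho\le128L^3(d+6d/b)\le896L^3d/b$, a contradiction.

Otherwise $B=r_{2N}+2bd+\rho$ exceeds $R$, and Lemma \ref{lem:barrier} gives $r_{3N}-r_{2N}\le2bd+2\rho$. By Lemma \ref{lem:step}(a),
\[
N\rho^2\le4L^2(r_{3N}^2-r_{2N}^2)\le32L^2d\max\{bd,\rho\}.
\]
This implies $\rho\le32L^2dN^{-2/3}$, again a contradiction.

(b) {\bf Step 1.} For the first $N$ iterations we argue as in \cite{Pan15}. Put $\delta_k=d-r_k$. For $k<N$ we have $\delta_k\le\norm{p^k-p^*}\le\kappa\norm{v^k}$, so
\[
2d(\delta_k-\delta_{k+1})\ge D_k\ge\frac{\delta_k^2}{4L^2\kappa^2}.
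\]
This recursion gives $\delta_N\le8L^2\kappa^2d/N\le bd/9$. Hence
\begin{equation}\label{eq:near}
d\le\tfrac98r_k,\qquad d-r_k\le\tfrac18br_k\qquad(k\ge N).
\end{equation}

{\bf Step 2.} For $k\ge N$, put $\xi_k=\inner{p^k}{p^*}/r_k$ and $\Theta_k=d^2-\xi_k^2$. Since $p^*\in W_k$, we have $r_k\le\xi_k\le d$. The number $\Theta_k$ is the squared distance from $p^*$ to the line spanned by $p^k$. That line contains $q^k$, so $\Theta_k\le\kappa^2\norm{v^k}^2$.

Let $N\le k<2N$ and $U_k=-\psi_k(p^*)=r_k(\xi_k-r_k)$. By \eqref{eq:rec}, Lemma \ref{lem:step}(b) and \eqref{eq:near},
\[
U_{k+1}\ge a_kU_k\ge U_k-\mu_k(\xi_k-r_k)\ge U_k-\tfrac14D_k .
\]
In other words, $r_{k+1}\xi_{k+1}-r_k\xi_k\ge\frac34D_k$. Since $r_{k+1}-r_k\le D_k/(2r_k)$ and $\xi_k\le\frac98r_k$, we obtain
\[
r_{k+1}(\xi_{k+1}-\xi_k)\ge\tfrac34D_k-\xi_k(r_{k+1}-r_k)\ge\tfrac3{16}D_k .
\]
Also $\xi_{k+1}+\xi_k\ge r_{k+1}+r_k\ge\frac{17}9r_{k+1}$. Therefore
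\[
\Theta_k-\Theta_{k+1}\ge\frac{D_k}3\ge\frac{\norm{v^k}^2}{12L^2}\ge\frac{\Theta_k}{12L^2\kappa^2}.
\]
It follows that
\[
\rho^2<\norm{v^{2N-1}}^2\le12L^2d^2\Big(1-\frac1{12L^2\kappa^2}\Big)^{N-1}\le16L^2d^2\exp\Big(-\frac N{12L^2\kappa^2}\Big),
\]
which contradicts the hypothesis.
\end{proof}

\subsection{Variants with forward-backward and forward-backward-forward steps}\label{subsec:fb}

Let $T_i=F_i+A_i$, where $A_i$ is maximal monotone and $F_i$ is monotone and continuous on a closed convex set $X_i$ that contains the domain of $A_i$. At $q=(z,w)$, put
\[
\bar z_i=P_{X_i}(G_iz),\qquad x_i=(I+\lambda_iA_i)^{-1}\big(G_iz+\lambda_iw_i-\lambda_iF_i(\bar z_i)\big).
\]
For $0<\sigma<1$, Propositions 4.2 and 4.6 of \cite{ANM25} show that the following two evaluations satisfy \eqref{eq:crit}.
\begin{itemize}
\item \emph{Forward-backward.} Here $F_i$ is $L_i^{-1}$-cocoercive, $\lambda_i=2\sigma^2/L_i$, $y_i=w_i+(G_iz-x_i)/\lambda_i$ and $\veps_i=L_i\norm{x_i-\bar z_i}^2/4$.
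\item \emph{Forward-backward-forward.} Here $F_i$ is $L_i$-Lipschitz, $\lambda_i=\sigma/L_i$, $y_i=w_i+(G_iz-x_i)/\lambda_i+F_i(x_i)-F_i(\bar z_i)$ and $\veps_i=0$.
\end{itemize}

\begin{corollary}
Proposition \ref{pr:strong} and Theorems \ref{th:erg} and \ref{th:single}(b) hold for both evaluations. Theorems \ref{th:point}, \ref{th:search} and \ref{th:single}(a) hold for the forward-backward evaluation.
\end{corollary}

\begin{proof}
In both cases $x_i$ and $y_i$ are built from Lipschitz maps of $q$ by sums and compositions, which gives A2. In the first case $e_i=0$ by the definition of $y_i$, which gives A3.
\end{proof}

\section{A lower bound for the algorithm without inertia}\label{sec:lower}

Take $n=2$, $\HH_0=\R^2$, $\HH_1=\R$, $G_1=0$, $T_1=0$ and $p^0=0$, and use exact resolvents with $\lambda_1=\lambda_2=1$. Then $v=I-(I+M)^{-1}$, so A2 and A3 hold and we may take $L=1$. The dual component of the iterates stays zero, and we omit it. With $\alpha_k=\beta_k=0$, the algorithm is the exact method of \cite{SS00} applied to $T_2$.

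\begin{theorem}[Iteration-complexity without inertia]\label{th:lower}
For every $\omega\in(0,1/6]$ there is a maximal monotone, $\omega$-strongly monotone operator $T_2$ on $\R^2$, with $d=1$, for which the non-inertial method has the following property. For every $N\ge1$, every convex combination $\bar v$ of $v^0,\dots,v^N$ satisfies
\[
\norm{\bar v}\ge\frac\omega{2+5\omega^2N}.
\]
In particular, the choice $\omega=1/(6\sqrt N)$ gives $\norm{\bar v}\ge1/(13\sqrt N)$.
\end{theorem}

\begin{proof}
We prescribe a trajectory that zigzags across the first axis, and then interpolate an operator.

{\bf Step 1: the trajectory.} Put $g_1=1/2$ and, for $k\ge1$,
\[
t_k=1-g_k,\qquad \eta_k=\frac{2\omega^2g_k}{t_k+\omega^2g_k},\qquad g_{k+1}=(1-\eta_k)g_k .
\]
Both $(g_k)$ and $(\eta_k)$ are positive and decreasing, and $\eta_k\le2\omega^2$. Let $m_k$ be the positive root of $m(m-\eta_k)=\omega^2(1-\eta_k)$. Substituting $m=\omega$ and $m=\omega+(1-\omega)\eta_k$ shows that
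\begin{equation}\label{eq:m}
\omega\le m_k\le\omega+(1-\omega)\eta_k\le2\omega .
\end{equation}
For $m>\omega^2$, the expression $m(m-\eta)-\omega^2(1-\eta)$ decreases in $\eta$. So $(m_k)$ is decreasing as well. For $k\ge1$ define
\[
p^k=\big(t_k,(-1)^k\omega g_k\big),\qquad u^k=(t_k+m_kg_k,\,0),\qquad v^k=p^k-u^k=g_k\big(-m_k,(-1)^k\omega\big).
\]
Also put $u^0=p^1$, $v^0=-p^1$, $u^\infty=(1,0)$ and $v^\infty=0$.

{\bf Step 2: the operator.} We claim that
\begin{equation}\label{eq:sm}
\inner{v^k-v^j}{u^k-u^j}\ge\omega\norm{u^k-u^j}^2\qquad(0\le j,k\le\infty).
\end{equation}
For $1\le k\le\infty$ the points $u^k$ lie on the first axis. For finite $k\ge1$ their first coordinates $u^k_1=1-(1-m_k)g_k$ are below $1$. They are nondecreasing, because \eqref{eq:m} gives
\[
(1-m_{k+1})g_{k+1}\le(1-\omega)(1-\eta_k)g_k\le(1-m_k)g_k .
\]
The numbers $v_1^k-\omega(u_1^k-1)=-g_k\big((1+\omega)m_k-\omega\big)$ are nonpositive and nondecreasing. This proves \eqref{eq:sm} for $j,k\ge1$.

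For $j=0$ and $1\le k\le\infty$, write $u^k-u^0=(X,\omega/2)$, where $\omega/2\le X\le1/2$. The two coordinates of $v^k-v^0$ are at least $1/2-\omega$ and $-\omega$. Hence
\[
\inner{v^k-v^0}{u^k-u^0}\ge(\tfrac12-2\omega)X\ge\omega X\ge\omega\big(X^2+\tfrac14\omega^2\big),
\]
and \eqref{eq:sm} is proved. Extend the monotone set $\{(u^k,v^k-\omega u^k)\mid0\le k\le\infty\}$ to a maximal monotone operator $A$, and put $T_2=A+\omega I$. Its only zero is $(1,0)$, and $(I+T_2)^{-1}(p^k)=u^k$ for all $k\ge0$.

{\bf Step 3: the method follows the trajectory.} The projection of $0$ onto $H_0$ is $u^0=p^1$. For $k\ge1$, the definitions of $\eta_k$ and $m_k$ give
\begin{align*}
\inner{p^k}{p^{k+1}-p^k}&=g_k\big(t_k\eta_k-\omega^2g_k(2-\eta_k)\big)=0,\\
\inner{v^k}{p^{k+1}-u^k}&=g_k^2\big(m_k(m_k-\eta_k)-\omega^2(1-\eta_k)\big)=0 .
\end{align*}
So $p^{k+1}$ lies on the boundaries of $W_k$ and $H_k$. The vectors $p^k$, $p^{k+1}$ and $-v^k$ have positive first coordinates. Their slopes, multiplied by $(-1)^{k+1}$, are respectively negative, in $(0,\omega]$, and equal to $\omega/m_k\ge1/2$. Thus $p^{k+1}$ is a nonnegative combination of $p^k$ and $-v^k$. These are the optimality conditions for $p^{k+1}=P_{H_k\cap W_k}(0)$.

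{\bf Step 4: the residuals.} We have
\[
\frac1{g_{k+1}}-\frac1{g_k}=\frac{2\omega^2}{t_k-\omega^2g_k}\le5\omega^2,
\]
so $g_N\ge1/(2+5\omega^2N)$. The first coordinate of each of $v^0,\dots,v^N$ is at most $-\omega g_N$, and the same is then true of $\bar v$.
\end{proof}

The choice $\omega=1/(6\sqrt N)$ shows that the order of the bound in \cite[Theorem 3.14]{ANM25} cannot be improved without inertia. For fixed $\omega$ the example satisfies \eqref{eq:eb}. On this one problem the non-inertial method needs order $1/\rho$ iterations, while Theorem \ref{th:single}(b) and Proposition \ref{pr:well} give $O(\log(1/\rho))$ iterations and $O(\log^2(1/\rho))$ evaluations.

\section{Conclusions}\label{sec:conc}

The second extrapolation in \eqref{eq:inertia} changes the order of complexity of strongly convergent projective splitting. Choosing $\beta_k$ well lowers the number of evaluations from order $(d/\rho)^2$ to order $d/\rho$ times logarithms, and leaves the limit $P_{\Se}(p^0)$ unchanged.

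Three questions remain open. We do not know whether the logarithms can be removed. The nearly optimal pointwise bound uses either a tuned radius or restarts, and for a single untuned run we have proved only the pointwise exponent $3/2$. Finally, the general pointwise bounds use A3 through Lemma \ref{lem:comp}, and we do not know whether they persist under arbitrary relative errors $e_i$.

\appendix

\section{Well-definedness of Algorithm \ref{alg:main}}\label{app:well}

\begin{proposition}\label{pr:well}
The line search of iteration $k$ ends after at most $3+2\log_2\max\{1,Lb_kr_k/\rho\}$ evaluations. All iterates are well defined and satisfy \eqref{eq:basic}.
\end{proposition}

\begin{proof}
Put $\ell=b_kr_k$. If $\ell=0$, the first trial is acceptable. Otherwise let $m(\beta)=-\inner{v(q)}{p^k}/r_k$, where $q=(1+\beta)p^k$. Then
\[
\varphi_q(p^k)=\varphi_q(q)+\beta r_km(\beta),
\]
and \eqref{eq:test} reads $2\varphi_q(p^k)\ge\max\{\varphi_q(q),\ell m(\beta)\}$. The test is therefore passed in three situations: when $\beta=0$ and $m(\beta)\le0$; when $\beta=b_k$ and $m(\beta)\ge0$; and when $\ell|m(\beta)|\le\varphi_q(q)/2$.

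If the first two trials are rejected, then $m(0)>0>m(b_k)$ and the bisection can start. Every rejected trial has $|m(\beta)|>\rho^2/(2L\ell)$. After $j$ rejected midpoints, the two current evaluation points are at distance $2^{-j}\ell$, and their values of $m$ have opposite signs. The Lipschitz property gives $\rho^2/(L\ell)<2^{-j}L\ell$, that is, $j<2\log_2(L\ell/\rho)$. This proves the first claim.

The rest is the standard induction of \cite{SS00,BC01}. We have $\Se\subseteq W_0=\HHH$, and $\Se\subseteq H_k$ by Lemma \ref{lem:sep}(a). If $\Se\subseteq W_k$, then $p^{k+1}$ exists, $r_{k+1}\le d$, and the characterization of the projection gives $\Se\subseteq W_{k+1}$. Finally, $D_k-\norm{p^{k+1}-p^k}^2=-2\psi_k(p^{k+1})\ge0$.
\end{proof}

\end{document}
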